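# How Much Regret Does a Decoder Create? Sharp Transfer Bounds for Latent Energy-Score Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic forecaster can be trained by minimizing the Energy Score (ES) in a $d$-dimensional latent space and then applying a bi-Lipschitz decoder. We ask how close to optimal the decoded forecast is when the latent forecast is within $t$ of optimal, and we answer this up to constants. For ES exponent $\beta$ and decoder distortion $\sqrt{1+\kappa}\le\sqrt2$, the worst-case additional regret is of order $\kappa t^{2/(d+\beta)}$ if $d+\beta>2$, of order $\kappa t\log(1/t)$ if $d=\beta=1$, and of order $\kappa t$ otherwise. The upper bound needs only finite $\beta$-th moments and does not depend on the physical dimension. Latent training therefore has no error floor, but it has a curse of latent dimension at every nonzero distortion. This remains true for decoders that exactly minimize the standard isometry regularizer. Smoothness removes the curse: on bounded sets, $k\ge2$ bounded derivatives give the sharp exponent $\min\{1,2k/(d+\beta)\}$.

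## 1 Introduction

Neural surrogates for partial differential equations often evolve a short latent code and decode it only when a physical field is needed. Regueiro-Espino et al. [2025] train such models by minimizing the ES [Gneiting and Raftery, 2007] on the codes alone. They justify this by a comparison of latent and physical scores for bi-Lipschitz decoders, and they promote near-isometry with the Jacobian regularizer of Lee et al. [2022].

When the context does not determine the next state, even the ideal forecast has a positive score. Training can only remove the *regret*, which is the expected score in excess of the ideal one. Regret is also what the statistical theory of ES training controls [Huang et al., 2026, Chen et al., 2026]. The existing comparison has an error proportional to the spread of the forecast, and this error does not decrease with the regret. We therefore ask: *how much physical regret can a nearly isometric decoder create from a given amount of latent regret?*

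Earlier work gives partial answers. Injective transformations preserve strict propriety [Allen et al., 2022], although they can change the ranking of forecasts [Du, 2020]. Huang et al. [2026, Condition 7] propagate regret through transitions by assuming linear stability. Trace theorems give linear comparisons, with embedding-dependent constants, on a fixed smooth compact manifold [Fuselier and Wright, 2012] and in the range $d+\beta<2$ [Jonsson and Wallin, 1984]. We do not claim linearity in these two cases as new. Outside them one expects a loss, since bi-Lipschitz maps need not preserve Sobolev spaces of order above one.

For general bi-Lipschitz decoders, the best route we know passes through the Wasserstein distance. On compact sets the regret is at most $W_1^\beta$ [Colasanto et al., 2026], and $W_1$ is at most a constant times a power of the regret [Modeste and Dombry, 2024, Letrouit and Mérigot, 2026]. Even with optimal comparison inequalities, this route cannot give an exponent above $\beta/(d+\beta)$ (Section 4), and it gains nothing from near-isometry. For the usual choice $\beta=1$, our exponent is twice as large.

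**Contributions.**

- We find the sharp order of regret transfer, jointly in the latent regret and the distortion, for every latent dimension and every ES exponent (Theorem 1).
- We find the sharp exponent for decoders with $k\ge2$ bounded derivatives. Transfer is uniformly linear exactly when $2k\ge d+\beta$ (Theorem 2).
- We show that exact minimizers of the isometry regularizer attain the worst-case order. We also show that one fixed, nearly isometric decoder can reverse regret rankings by unbounded factors (Section 4).

## 2 Background

**Problem.** Fix $\beta\in(0,2)$, and write $|\cdot|$ for Euclidean and Frobenius norms. A decoder $g:\mathbb R^d\to\mathbb R^n$ is $(\ell,L)$-bi-Lipschitz if $\ell|z-z'|\le|g(z)-g(z')|\le L|z-z'|$ for all $z,z'$, where $\ell>0$. We set

$$\kappa=L^2/\ell^2-1,\qquad s=(d+\beta)/2.$$

The latent forecast is $P$ and the true latent law is $Q$. All laws have finite $\beta$-th moments.

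**Scoring-rule regret.** Let $Z,Z'\sim P$ and $Y\sim Q$ be independent. The score is $ES^\beta(P,y)=\mathbb E|Z-y|^\beta-\frac12\mathbb E|Z-Z'|^\beta$. With $\mu=P-Q$, the regret is

$$R(P,Q)=\mathbb E\big[ES^\beta(P,Y)-ES^\beta(Q,Y)\big]=-\tfrac12\iint|z-z'|^\beta\,d\mu(z)\,d\mu(z').$$

This is the squared energy distance. It has two classical representations [Schoenberg, 1938, Székely and Rizzo, 2013]:

$$R(P,Q)=\Big\|\int\Phi\,d\mu\Big\|^2=c_{d,\beta}\int|\hat\mu(\xi)|^2|\xi|^{-2s}\,d\xi. \tag{1}$$

Here $\Phi$ is a map into a Hilbert space with $\|\Phi(z)-\Phi(z')\|^2=|z-z'|^\beta$. We write

$$R_Z=R(P,Q),\qquad R_X=R(g_\#P,g_\#Q),\qquad D=\mathbb E|Z-Y|^\beta,$$

so that $0\le R_Z\le D$.

**Termwise comparison.** Regueiro-Espino et al. [2025] bound each distance in the score separately. Applied to the regret, their argument gives

$$|\ell^{-\beta}R_X-R_Z|\le\big((1+\kappa)^{\beta/2}-1\big)D\le\kappa D. \tag{2}$$

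Unless $Q$ is a point mass or $\kappa=0$, this bound is positive even at $P=Q$.

## 3 Methodology

**Transfer bounds on latent regret.** Our main result replaces the floor in (2) by the optimal modulus. For $t\in[0,1]$ define

$$\omega(t)=\begin{cases}t,& d+\beta<2,\\ t\,(1+\log(1/t)),& d=\beta=1,\\ t^{2/(d+\beta)},& d+\beta>2,\end{cases}\qquad\omega(0)=0.$$

**Theorem 1 (Sharp regret transfer).** *There are constants $c,C>0$, depending only on $d$ and $\beta$, with the following properties.*

*(a) For every $n$, every $(\ell,L)$-bi-Lipschitz $g:\mathbb R^d\to\mathbb R^n$, and all $P,Q$ with $D>0$,*

$$|\ell^{-\beta}R_X-R_Z|\le C\,\kappa\,D\,\omega(R_Z/D). \tag{3}$$

*(b) For all $\kappa,t\in(0,1]$ there are a $(1,\sqrt{1+\kappa})$-bi-Lipschitz decoder and laws $P,Q$ on a set of diameter at most $1$ such that*

$$R_Z\le t,\qquad R_X-R_Z\ge c\,\kappa\,\omega(t).$$

*If $d+\beta>2$, one can take $n=d+1$ and $c=\beta/128$.*

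Part (a) is proved in Appendix A and part (b) in Appendix B. The function $D\,\omega(R/D)$ is nondecreasing in both variables. Hence, for $\ell=1$ and $\kappa\le1$, the worst additional regret subject to $D\le1$ and $R_Z\le t$ is of order exactly $\kappa\,\omega(t)$.

The proof of (a) has a geometric step and an analytic step. The Jacobian $J$ of the decoder can oscillate by $\sqrt\kappa$, but we show that $J(z)^\top J(z')$ is on average within $O(\kappa)$ of the identity, in any codimension. We then write $P-Q$ as the divergence of a small vector field and integrate by parts in both variables.

**A curse of latent dimension.** Let $d+\beta>2$. By part (b), guaranteeing an additional regret of at most $\varepsilon\kappa$ at unit scale requires

$$t\le(128\,\varepsilon/\beta)^{(d+\beta)/2}.$$

So (2) has the right order until the latent regret is exponentially small in $d$. The case $d=\beta=1$ is the Continuous Ranked Probability Score, and even there decoding along a curve can cost a logarithm.

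**Smooth decoders.** Each further derivative improves the exponent by $2/(d+\beta)$, until transfer becomes linear.

**Theorem 2 (Smoothness threshold).** *Let $k\ge2$ be an integer and let $\Lambda\ge2$. Suppose $g\in C^k(\mathbb R^d;\mathbb R^n)$ satisfies $|g(z)-g(z')|\ge|z-z'|$ and $|\partial^ag|\le\Lambda$ for $1\le|a|\le k$. Then for all $P,Q$ supported in the unit ball,*

$$R_X\le C\,R_Z^{\min\{1,\;2k/(d+\beta)\}},$$

*where $C$ depends only on $d,\beta,k,\Lambda$. No larger exponent is valid for this class of decoders.*

The architectures of Regueiro-Espino et al. [2025] have $32$ and $128$ latent coordinates and use $\beta=1$. In these dimensions the bi-Lipschitz exponents are $2/33$ and $2/129$. The thresholds for linear transfer are $17$ and $65$ derivatives.

**Contexts and reconstruction error.** Let $\chi$ be a random context and let $U$ be the next physical state, with conditional law $\nu_\chi$. Given a measurable encoder $e$, put $Q_\chi=e_\#\nu_\chi$. For a processor $P_\chi$, let $\bar R$ and $\bar D\in(0,\infty)$ be the averages of $R_Z$ and $D$ over $\chi$. Thus $\bar R$ is the excess risk of latent training.

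**Corollary 3 (End-to-end bound).** *For an $(\ell,L)$-bi-Lipschitz decoder,*

$$\big(\mathbb E\,R(g_\#P_\chi,\nu_\chi)\big)^{1/2}\le\ell^{\beta/2}\big(\bar R+C\kappa\bar D\,\omega(\bar R/\bar D)\big)^{1/2}+\big(\mathbb E|g(e(U))-U|^\beta\big)^{1/2}.$$

## 4 Examples

We give two exact constructions in place of numerical experiments. Their proofs are in Appendix B. Fix an even, smooth probability density $\varphi$ supported in the ball of radius $1/2$, and set

$$Q=\varphi(z)\,dz,\qquad P_h=\varphi(z)\big(1+\sin(z_1/h)\big)\,dz. \tag{4}$$

**Exact minimizers of the regularizer.** The isometry regularizer is

$$\mathcal T(g)=d^2\,\frac{\mathbb E\operatorname{Tr}[(J^\top J)^2]}{(\mathbb E\operatorname{Tr}[J^\top J])^2}.$$

By Cauchy–Schwarz, $\mathcal T\ge d$. Borrowing the spirals of Nash [1954], define

$$g_{\kappa,h}(z)=\big(z_i,\ \sqrt\kappa\,h\cos(z_i/h),\ \sqrt\kappa\,h\sin(z_i/h)\big)_{i\le d}\in\mathbb R^{3d}.$$

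This decoder is $(1,\sqrt{1+\kappa})$-bi-Lipschitz and has $J^\top J=(1+\kappa)I$ everywhere. It therefore attains $\mathcal T=d$ under every latent distribution.

**Proposition 4.** *Let $d+\beta\ge2$. There are $h_0,c,C>0$, depending only on $d,\beta,\varphi$, such that for $\kappa\in(0,1]$ and $h\le h_0$, the laws (4) and the decoder $g_{\kappa,h}$ satisfy*

$$R_Z\le Ch^{d+\beta},\qquad R_X-R_Z\ge\begin{cases}c\kappa h^2,&d+\beta>2,\\ c\kappa h^2\log(1/h),&d=\beta=1.\end{cases}$$

Driving the regularizer to its minimum thus does not improve the modulus of Theorem 1. The same laws show the limit of the Wasserstein route. Testing against $h\sin(z_1/h)$ gives $W_1(P_h,Q)\ge ch$ for small $h$, so $W_1^\beta\ge cR_Z^{\beta/(d+\beta)}$.

**Crossing with one fixed decoder.** The exponent is sharp even when the decoder and the truth are fixed before training.

**Proposition 5.** *Let $d+\beta>2$ and $\kappa>0$. There are a $C^1$, $(1,\sqrt{1+\kappa})$-bi-Lipschitz decoder $g:\mathbb R^d\to\mathbb R^{d+1}$ and forecasts $P^j,\tilde P^j$ whose regrets against $Q$ tend to zero and satisfy*

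$$\frac{R_Z(P^j)}{R_Z(\tilde P^j)}\to0,\qquad\frac{R_X(P^j)}{R_X(\tilde P^j)}\to\infty.$$

*Moreover, $R_X(P^j)/R_Z(P^j)^\theta\to\infty$ for every $\theta>2/(d+\beta)$.*

## 5 Conclusion

Distortion sets the size of the regret that a decoder adds. Latent dimension and smoothness set the rate at which it vanishes. Improving the worst-case rate therefore requires control of the decoder beyond its pullback metric $J^\top J$.

These are worst-case results for globally bi-Lipschitz decoders. The examples with a nonlinear loss use a nondegenerate true law, and we do not claim that trained surrogates behave like them. We have not determined how the constant in (3) must depend on $d$.

## A Transferability of regret

We rescale $g$ so that $\ell=1$. Constants in this appendix never depend on $n$, $\kappa$, $P$ or $Q$. Cubes are axis-parallel. We write $f_B$ for the mean of $f$ on $B$, and $\|f\|_{p,B}=(|B|^{-1}\int_B|f|^p)^{1/p}$.

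**Standard tools.** We use the following facts; see Grafakos [2014] and, for Korn's inequality, Acosta and Durán [2017]. Here $B$ is a cube of side $\lambda$ and $1<p<\infty$.

- *John–Nirenberg.* If $f$ is scalar and $\|f-f_B\|_{1,B}\le A$ for all cubes, then $\|f-f_B\|_{p,B}\le CA$ for all cubes.
- *Korn.* If $v:B\to\mathbb R^d$ is Lipschitz and $(\nabla v)_B=0$, then $\|\nabla v\|_{p,B}\le C\|\nabla v+\nabla v^\top\|_{p,B}$.
- *Morrey.* If $v:B\to\mathbb R^d$ is Lipschitz and $p>d$, its oscillation is at most $C\lambda\|\nabla v\|_{p,B}$.
- *Maximal inequalities.* The uncentered maximal operator $\mathcal M$ over cubes is bounded on $L^p$. For $0<\gamma<1$ it satisfies Kolmogorov's inequality $\int_\Omega(\mathcal Mf)^\gamma\le C|\Omega|^{1-\gamma}\|f\|_1^\gamma$.
- *Hardy–Littlewood–Sobolev.* If $0<\alpha<d$ and $1/q=1-\alpha/(2d)$, then $\iint|f(z)f(z')||z-z'|^{-\alpha}\,dz\,dz'\le C\|f\|_q^2$.

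**Reduction to smooth densities.** Replace $Z$ by $Z\mathbf 1_{|Z|\le m}+\zeta/m$, where $\zeta$ is independent with a smooth density supported in the unit ball. Do the same to $Y$. By dominated convergence, $R_Z$, $R_X$ and $D$ converge to their original values as $m\to\infty$. For the upper bounds we may thus assume that $\mu$ is a nonzero function in $C_c^\infty$ with $\int\mu=0$. In Theorem 2 its support then lies in the ball of radius $2$.

### A.1 Rigidity in arbitrary codimension

Let $\sigma(z,z')=|g(z)-g(z')|^2-|z-z'|^2$. By assumption, $0\le\sigma\le\kappa|z-z'|^2$. The next lemma says that this bound can be differentiated, on average, once in each variable. For $n=d$ and small $\kappa$ it follows from John [1961]. Our separate treatment of normal and tangential displacements follows plate theory [Friesecke et al., 2006].

**Lemma 6.** *For every cube $B$ of side $\lambda$, every $1\le p<\infty$ and all multi-indices with $|a|,|b|\le1$,*

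$$\|\partial_z^a\partial_{z'}^b\sigma\|_{p,B\times B}\le C_{d,p}\,\kappa\,\lambda^{2-|a|-|b|}.$$

*Proof.* We may assume $p>d$. The case $a=b=0$ is immediate.

*Step 1: the mean Jacobian.* By polarization,

$$2\langle g(x)-g(y),g(x')-g(y')\rangle-2\langle x-y,x'-y'\rangle=\sigma(x,y')+\sigma(y,x')-\sigma(x,x')-\sigma(y,y').$$

For points of $B$, the right side is at most $2d\kappa\lambda^2$ in absolute value. The $i$-th column of $J_B$ is the average of $(g(y+\lambda\mathbf e_i)-g(y))/\lambda$ over a face of $B$. Averaging the identity over two faces gives $|J_B^\top J_B-I|\le C\kappa$.

*Step 2: oscillation of $J$.* Almost everywhere $0\preceq J^\top J-I\preceq\kappa I$. Hence, on every cube,

$$\|J-J_B\|_{2,B}^2=\|J\|_{2,B}^2-|J_B|^2\le C\kappa.$$

Fix $B$ and put $E=J-J_B$ on $\mathbb R^d$. On any cube $B'$, the scalar function $|E|$ differs from the constant $|J_{B'}-J_B|$ by at most $|J-J_{B'}|$. John–Nirenberg, applied to $|E|$, therefore gives $\|E\|_{2p,B}\le C\sqrt\kappa$.

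*Step 3: the tangential part.* The matrix $J_B^\top E$ is the gradient of the $\mathbb R^d$-valued map $J_B^\top(g(z)-J_Bz)$, and it has mean zero on $B$. Moreover,

$$J_B^\top E+E^\top J_B=J^\top J-J_B^\top J_B-E^\top E.$$

Steps 1 and 2 and Korn's inequality yield $\|J_B^\top E\|_{p,B}\le C\kappa$. Now

$$W(z,z'):=J(z)^\top J(z')-I=(J_B^\top J_B-I)+J_B^\top E(z')+E(z)^\top J_B+E(z)^\top E(z'),$$

so $\|W\|_{p,B\times B}\le C\kappa$. The matrix of mixed derivatives of $\sigma$ is $-2W$, which settles the case $|a|=|b|=1$.

*Step 4: first derivatives.* For almost every $z$, the map

$$z'\mapsto\nabla_z\sigma=2J(z)^\top(g(z)-g(z'))-2(z-z')$$

is Lipschitz, vanishes at $z'=z$, and has gradient $-2W(z,\cdot)$. For $z\in B$, Morrey's inequality bounds it on $B$ by $C\lambda\|W(z,\cdot)\|_{p,B}$. Taking the $L^p$ mean in $z$ gives the claim. The derivative in $z'$ is symmetric. ∎

### A.2 Small regret gives a small potential

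For an integer $1\le k<s$, define

$$\theta=\frac ks,\qquad\frac1q=1-\frac{2k-\beta}{2d}. \tag{5}$$

Since $0<2k-\beta<d$, we have $1<q<2$. The following proof uses the splitting argument of Hedberg [1972].

**Lemma 7.** *If $1\le k<s$, there are $V_a\in W^{k,2}(\mathbb R^d)$ with $\mu=\sum_{|a|=k}\partial^aV_a$ such that $V=\sum_a|V_a|$ satisfies $\|V\|_q^2\le CR_Z^\theta D^{1-\theta}$.*

*Proof.* Choose a smooth radial $\phi$ supported in the unit ball, with $\hat\phi\ge0$ and $\int_0^\infty|t\xi|^{2k}\hat\phi(t\xi)\,dt/t=1$ for $\xi\ne0$. For $|a|=k$ set

$$\psi^a=(-1)^k\frac{k!}{a!}\partial^a\phi,\qquad\psi^a_t=t^{-d}\psi^a(\cdot/t),\qquad V_a=\int_0^\infty t^k\,\psi_t^a*\mu\,\frac{dt}t.$$

On the Fourier side, this integral is absolutely bounded by $C|\xi|^{-k}|\hat\mu(\xi)|$. The bound decays rapidly at infinity. It is square integrable near $0$, because $\hat\mu(0)=0$ and $k-1<d/2$. Thus the integral converges pointwise, $V_a\in W^{k,2}$, and the normalization of $\phi$ gives $\sum_a\partial^aV_a=\mu$.

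Define

$$N=\sup_{t>0}\sum_a|\psi_t^a*\mu|,\qquad G^2=\sum_a\int_0^\infty t^{2s}|\psi_t^a*\mu|^2\frac{dt}t.$$

Plancherel's theorem and (1) give $\|G\|_2^2\le CR_Z$. Split the integral defining $V_a$ at $t=t_0$ and apply Cauchy–Schwarz above $t_0$. This gives $V\le C(t_0^kN+t_0^{k-s}G)$. Optimizing $t_0$ at each point yields $V\le CN^{1-\theta}G^\theta$.

Let $\gamma=2d/(2d+\beta)$. Then $1/q=(1-\theta)/\gamma+\theta/2$. By Hölder's inequality, it remains to prove

$$\|N\|_\gamma\le CD^{1/2}. \tag{6}$$

Dilating both laws by $\lambda$ multiplies both sides of (6) by $\lambda^{\beta/2}$, so assume $D=1$. By Fubini, some $z_0$ has $\mathbb E|Z-z_0|^\beta\le1$, and then $\mathbb E|Y-z_0|^\beta\le4$. Translate $z_0$ to the origin. With $\beta_1=\min(\beta,1)$, we obtain for $\rho\ge1$

$$m(\rho):=\int\min(1,|y|/\rho)\,|\mu(y)|\,dy\le C\rho^{-\beta_1}.$$

Since $N\le C\mathcal M\mu$, Kolmogorov's inequality gives $\int_{|z|\le1}N^\gamma\le C$. For $\rho<|z|\le2\rho$, use $\int\mu=0$ to write

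$$\psi_t^a*\mu(z)=\int\big(\psi_t^a(z-y)-\psi_t^a(z)\big)\mu(y)\,dy.$$

If $|y|\le\rho/2$, the bracket vanishes unless $t\ge\rho/2$, so it is at most $C|y|\rho^{-d-1}$ in absolute value. Also $|\psi_t^a(z)|\le C\rho^{-d}$ for all $t$. Therefore

$$N(z)\le C\rho^{-d}m(\rho)+C\mathcal M\big(\mu\mathbf 1_{|y|>\rho/2}\big)(z).$$

We have $\|\mu\mathbf 1_{|y|>\rho/2}\|_1\le2m(\rho)$ and $d(1-\gamma)=\gamma\beta/2$. Kolmogorov's inequality now gives

$$\int_{\rho<|z|\le2\rho}N^\gamma\le C\rho^{d(1-\gamma)}m(\rho)^\gamma\le C\rho^{\gamma(\beta/2-\beta_1)}.$$

Since $\beta_1>\beta/2$, summing over $\rho=1,2,4,\dots$ proves (6). ∎

### A.3 Summation over scales

Given an integer $k\ge1$, fix $4\le p<\infty$ with conjugate exponent $p'$. If $k<s$, take $p$ large enough that $p'<q$.

**Definition A.1.** A function $H(z,z')$ is a *$k$-piece of size $A$ at scale $r$* if it vanishes for $|z-z'|>2r$, satisfies $|H|\le Ar^\beta$, and has bounded weak derivatives $\partial_z^a\partial_{z'}^bH$ for $|a|,|b|\le k$ with

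$$\|\partial_z^a\partial_{z'}^bH\|_{p,B\times B}\le Ar^{\beta-|a|-|b|}\quad\text{for every cube $B$ of side $5r$.}$$

We write $\langle H\rangle=\iint H(z,z')\mu(z)\mu(z')\,dz\,dz'$.

**Lemma 8.** *Let $H_j$ be a $k$-piece of size $A$ at scale $2^j$, for each $j\in\mathbb Z$. Then*

$$\sum_j|\langle H_j\rangle|\le CA\begin{cases}R_Z,&k>s,\\R_Z\,(1+\log(D/R_Z)),&k=s=1,\\R_Z^{k/s}D^{1-k/s},&k<s.\end{cases}$$

*Whenever $k=s$, each single piece satisfies $|\langle H_j\rangle|\le CAR_Z$.*

*Proof.* Consider one piece $H$ at scale $r$. Suppose that $\mu=\sum_{|a|\le k}r^{|a|}\partial^aF_a$ with $F_a\in W^{k,2}$, and put $F=\sum_a|F_a|$. Each derivative of $H$ in Definition A.1 is bounded and supported in $|z-z'|\le2r$, so it defines a bounded bilinear form on $L^2$. By density of $C_c^\infty$ in $W^{k,2}$, we may integrate by parts in both variables.

Tile $\mathbb R^d$ by cubes $B$ of side $r$, and let $B^*$ be the concentric cube of side $5r$. The sets $B^*\times B^*$ cover the support of $H$. Hölder's inequality on each of them gives

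$$|\langle H\rangle|\le CAr^{\beta+2d}\sum_B\|F\|_{p',B^*}^2\le CAr^{2s}\|F\|_2^2. \tag{7}$$

The second inequality uses $p'\le2$ and the bounded overlap of the cubes $B^*$.

*Case $k\ge s$.* Take $\hat F_a=\hat\mu\,\overline{(ir\xi)^a}\big/\sum_{|b|\le k}|(r\xi)^b|^2$. Then (7) gives

$$|\langle H\rangle|\le CA\int|\hat\mu(\xi)|^2\,r^{2s}(1+r|\xi|)^{-2k}\,d\xi.$$

The weight is at most $|\xi|^{-2s}$. If $k>s$, its sum over $r=2^j$ is at most $C|\xi|^{-2s}$. By (1), this proves the first case and the last assertion.

*Case $k=s=1$.* Here $d=\beta=1$. Let $V$ be the difference of the distribution functions of $P$ and $Q$. Then $\|V\|_2^2=R_Z$ and $\|V\|_1=W_1(P,Q)\le D$. Take $F_0=0$ and $F_1=V/r$. Since $p'\le4/3$, the first inequality in (7) gives

$$|\langle H\rangle|\le CAr^{-1/2}\|V\|_{4/3}^2\le CAr^{-1/2}\|V\|_1\|V\|_2.$$

Also $|\langle H\rangle|\le4Ar$, because $\|\mu\|_1\le2$. Together with the previous case,

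$$|\langle H_j\rangle|\le CA\min\{2^j,\ R_Z,\ 2^{-j/2}DR_Z^{1/2}\}.$$

The scales below $R_Z$ and above $D^2/R_Z$ contribute at most $CAR_Z$ in total. At most $1+2\log_2(D/R_Z)$ scales lie between them.

*Case $k<s$.* Take $F_a=r^{-k}V_a$ for $|a|=k$, with $V_a$ from Lemma 7, and $F_a=0$ otherwise. Set $V^*=(\mathcal M(V^{p'}))^{1/p'}$. Then $\|V\|_{p',B^*}\le V^*$ on $B$. Also $\|V^*\|_q\le C\|V\|_q$, since $p'<q$. By (7),

$$|\langle H\rangle|\le CAr^{\beta-2k}\iint_{|z-z'|\le\sqrt d\,r}V^*(z)V^*(z')\,dz\,dz'.$$

Summing over $r=2^j$ and applying Hardy–Littlewood–Sobolev, we get

$$\sum_j|\langle H_j\rangle|\le CA\iint\frac{V^*(z)V^*(z')}{|z-z'|^{2k-\beta}}\,dz\,dz'\le CA\|V\|_q^2.$$

Lemma 7 completes the proof. ∎

### A.4 Proofs of the upper bounds

Write $u=z-z'$ and $[g]=g(z)-g(z')$. Fix a smooth $\eta\ge0$ supported in $\{1/2\le|u|\le2\}$ with $\sum_j\eta(2^{-j}u)=1$ for $u\ne0$.

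On the region $r/2\le|u|\le2r$, we write $f=O_m(X)$ if $|\partial_z^a\partial_{z'}^bf|\le CXr^{-|a|-|b|}$ almost everywhere for all $|a|,|b|\le m$. Such bounds multiply under products and inner products, with constants independent of $n$. By the chain rule, $f=O_m(r^2)$ and $f\ge cr^2$ imply $f^\alpha=O_m(r^{2\alpha})$.

*Proof (Theorem 1(a)).* Let $K=|[g]|^\beta-|u|^\beta$ and $H_j=\eta(2^{-j}u)K$. By dominated convergence,

$$R_X-R_Z=-\tfrac12\sum_j\langle H_j\rangle.$$

By Lemma 8 with $k=1$, it suffices to show that $H_j$ is a $1$-piece of size $C\kappa$ at scale $r=2^j$. The chain and product rules hold for the weak derivatives involved, because $\sigma$ is locally Lipschitz and $\nabla_z\sigma$ is Lipschitz in $z'$, uniformly in $z$.

If $\kappa\le1$, write

$$K=\sigma\cdot\frac\beta2\int_0^1(|u|^2+\tau\sigma)^{\beta/2-1}\,d\tau.$$

The integral is $O_1(r^{\beta-2})$ and the cutoff is $O_1(1)$. The product rule, Lemma 6 and $0\le\sigma\le\kappa|u|^2$ give the claim.

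If $\kappa>1$, then $L^2\le2\kappa$. Use $|u|\le|[g]|\le L|u|$ and differentiate directly. The function $|[g]|^\beta$ is at most $CL^\beta r^\beta$. Its first derivatives are at most $CL^{\max(1,\beta)}r^{\beta-1}$, and its mixed derivatives are at most $CL^2r^{\beta-2}$. Thus $K=O_1(\kappa r^\beta)$, and the claim follows again. ∎

*Proof (Theorem 2, upper bound).* Let $H_j=\eta(2^{-j}u)|[g]|^\beta$, so that $R_X=-\frac12\sum_j\langle H_j\rangle$. Only scales $r=2^j\le8$ contribute. At these scales $[g]=O_k(r)$ and $|[g]|\ge r/2$, so $H_j$ is a $k$-piece of size $C$. Since $D\le16$, Lemma 8 proves the bound when $k\ne s$.

Suppose $k=s\ge2$, and let $g_r$ be a standard mollification of $g$ at scale $r$. The first derivatives of $g-g_r$ are at most $Cr$, and those of orders $2,\dots,k$ are at most $2\Lambda$. The derivatives of $g_r$ of order $k+1$ are at most $C/r$. Hence

$$[g_r]=O_{k+1}(r),\qquad[g-g_r]=O_k(r^2).$$

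Put $v_\tau=[g_r]+\tau[g-g_r]$. There is $r_0>0$, depending only on $d,k,\Lambda$, such that $|v_\tau|\ge r/4$ for $r\le r_0$ and $\tau\in[0,1]$. For these $r$,

$$|[g]|^\beta-|[g_r]|^\beta=\beta\int_0^1|v_\tau|^{\beta-2}\langle v_\tau,[g-g_r]\rangle\,d\tau=O_k(r^{\beta+1}).$$

So $H_j$ is the sum of a $(k+1)$-piece of size $C$ and a $k$-piece of size $C2^j$. Since $k+1>s$, Lemma 8 bounds the total of the first family by $CR_Z$. Its single-piece bound gives $C\sum_{2^j\le r_0}2^jR_Z$ for the second family. The same bound handles the boundedly many scales in $(r_0,8]$. ∎

*Proof (Corollary 3).* By the Hilbert representation in (1), $\sqrt R$ satisfies the triangle inequality. The same representation and Jensen's inequality give

$$R(g_\#Q_\chi,\nu_\chi)\le\mathbb E\big[|g(e(U))-U|^\beta\mid\chi\big].$$

Since $\omega$ is concave, $(R,D)\mapsto D\,\omega(R/D)$ is jointly concave, with value $0$ at the origin. Averaging (3) therefore gives

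$$\mathbb E\,R(g_\#P_\chi,g_\#Q_\chi)\le\ell^\beta\big(\bar R+C\kappa\bar D\,\omega(\bar R/\bar D)\big).$$

Minkowski's inequality in $\chi$ finishes the proof. ∎

## B Sharpness

*Proof (Proposition 4).* Here $\mu=\varphi(z)\sin(z_1/h)$, which has integral zero because $\varphi$ is even.

*Latent regret.* In (1), the region $|\xi|\ge1/(2h)$ contributes at most $Ch^{2s}\|\varphi\|_2^2$. The function $\hat\mu$ is a combination of $\hat\varphi(\xi\pm\mathbf e_1/h)$ and vanishes at $0$. So on $|\xi|<1/(2h)$ we have $|\hat\mu(\xi)|\le C_mh^m|\xi|$ for every $m$. That region contributes $O(h^{2m+\beta-2})$. Hence $R_Z\le Ch^{2s}$.

*Physical regret.* We have $|[g_{\kappa,h}]|^2=|u|^2+\kappa w(u)$, where

$$w(u)=2h^2\sum_i\big(1-\cos(u_i/h)\big)\le\min(|u|^2,4dh^2).$$

Thus $R_X-R_Z=-\frac12\int K(u)S(u)\,du$, with

$$K(u)=(|u|^2+\kappa w(u))^{\beta/2}-|u|^\beta,\qquad S(u)=\int\mu(z)\mu(z-u)\,dz.$$

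The function $S$ is supported in the unit ball. Let $\Psi=\varphi*\varphi$. The product formula for sines and one integration by parts give

$$S(u)=\tfrac12\Psi(u)\cos(u_1/h)+O(h),$$

uniformly in $u$. On $|u|\le h$ we use $0\le K\le\kappa|u|^\beta$. On $|u|>h$, Taylor's formula gives $K=\frac\beta2\kappa w|u|^{\beta-2}+O(\kappa^2h^4|u|^{\beta-4})$.

Put $T(v)=\cos v_1\sum_i(\cos v_i-1)$. Uniformly in $\kappa\in(0,1]$, we obtain

$$\frac{R_X-R_Z}{\kappa h^2}=\frac\beta4\int_{|u|>h}|u|^{\beta-2}\Psi(u)T(u/h)\,du+O\Big(h^{2s-2}+h^2\!\int_h^1\!r^{2s-5}dr+h\!\int_h^1\!r^{2s-3}dr\Big).$$

The trigonometric polynomial $T$ has constant term $1/2$.

If $s>1$, the error tends to zero and $|u|^{\beta-2}\Psi$ is integrable. By the Riemann–Lebesgue lemma, the right side tends to $\frac\beta8\int|u|^{\beta-2}\Psi>0$.

If $s=1$, the error is bounded. Integration by parts shows that $\int_h^1\Psi(u)\cos(mu/h)\,du/u=O(1)$ for $m=1,2$. The right side therefore equals $\frac14\Psi(0)\log(1/h)+O(1)$, and $\Psi(0)=\|\varphi\|_2^2>0$. ∎

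*Proof (Theorem 1(b)).*

*Case $d+\beta>2$.* Let $h=t^{1/(d+\beta)}/8$. Take a maximal $2h$-separated set $x_1,\dots,x_m$ in the ball of radius $1/4$. Comparing volumes gives $m\ge(8h)^{-d}$. For signs $\epsilon_i$, let $P$ be uniform on the points $x_i+\epsilon_ih\mathbf e_1/2$, and let $Q$ be uniform on the points $x_i-\epsilon_ih\mathbf e_1/2$. The $2m$ points are $h$-separated and form a set of diameter at most $5/8$.

By the Hilbert representation in (1), the mean of $R_Z$ over independent uniform signs is $h^\beta/m\le t$. Fix signs with $R_Z\le t$, and define

$$g(z)=\big(z,\ \sqrt\kappa\,\min\{h,\operatorname{dist}(z,\operatorname{supp}Q)\}\big).$$

This map is $(1,\sqrt{1+\kappa})$-bi-Lipschitz. It preserves distances within each support and adds $\kappa h^2$ to every squared distance between the two supports. All these squared distances remain below $1$, where $x\mapsto x^{\beta/2}$ has derivative at least $\beta/2$. Therefore

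$$R_X-R_Z=\mathbb E\big[(|Z-Y|^2+\kappa h^2)^{\beta/2}-|Z-Y|^\beta\big]\ge\frac\beta2\kappa h^2=\frac\beta{128}\,\kappa\,t^{2/(d+\beta)}.$$

*Case $d=\beta=1$.* Apply Proposition 4 with $h=c_0\sqrt t$, for a sufficiently small constant $c_0$.

*Case $d+\beta<2$.* Here $d=1$. Take $Q=\delta_0$ and $P=(1-\sqrt t)\delta_0+\sqrt t\,\delta_1$. Let $g(z)=z$ for $z\le0$ and $g(z)=\sqrt{1+\kappa}\,z$ for $z\ge0$. Then $R_Z=t$ and $R_X-R_Z=((1+\kappa)^{\beta/2}-1)t\ge\beta\kappa t/4$. ∎

*Proof (Theorem 2, sharpness).* If $k\ge s$, the identity decoder excludes exponents above $1$. If $k<s$, take $g_{\kappa,h}$ with $\kappa=h^{2k-2}$ and $h\le1$. Its first partial derivatives have norm at most $\sqrt2$. For $2\le m\le k$, those of order $m$ have norm at most $h^{k-m}\le1$. Proposition 4 gives $R_X\ge ch^{2k}$ and $R_Z\le Ch^{2s}$. Letting $h\to0$ excludes exponents above $k/s$. ∎

*Proof (Proposition 5).* Let $g(z)=(z,f(z_1))$, where

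$$f(x)=\frac{\sqrt\kappa}2\sum_{m\ge1}m^{-2}2^{-m}\sin(2^mx).$$

Then $f\in C^1$ and $|f'|\le\sqrt\kappa$. Take $P^j=P_{2^{-j}}$ from (4), and put $\mu_j=P^j-Q$. Proposition 4 gives $R_Z(P^j)\le C4^{-sj}$ for large $j$. In the rest of this proof, constants may depend on $g$.

Since $\hat\varphi$ decays rapidly and $|2^m-2^j|\ge2^{j-1}$ for $m\ne j$,

$$\int\sin(2^mz_1)\,d\mu_j=\tfrac12\mathbf 1_{m=j}+O(4^{-j})$$

uniformly in $m$. Hence $\int f(z_1)\,d\mu_j\ge cj^{-2}2^{-j}$ for large $j$.

Choose $F\in C_c^\infty(\mathbb R^{d+1})$ equal to the last coordinate on $g(\operatorname{supp}\varphi)$. Fourier inversion, Cauchy–Schwarz and (1) in dimension $d+1$ give $|\int F\,d(g_\#\mu_j)|^2\le CR_X(P^j)$. It follows that

$$R_X(P^j)\ge cj^{-4}4^{-j}.$$

This proves the assertion about exponents $\theta>1/s$. Theorem 1(a) shows that $R_X(P^j)\to0$.

Finally, let $\tilde P^j=(1-\varepsilon_j)Q+\varepsilon_j\delta_0$ with $\varepsilon_j^2=4^{-j(1+s)/2}$. Regret is quadratic in the difference of the laws, so both regrets of $\tilde P^j$ are fixed positive multiples of $\varepsilon_j^2$. Since $1<(1+s)/2<s$, the two ratios have the stated limits. ∎
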